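# Normalization halves the interaction order of a conditional density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates for classification-based conditional density estimation are known when the conditional density is a product of low-dimensional factors. Such a product must integrate to one for every covariate value, and we ask how much of the model survives this constraint. We study smooth densities with bounded logarithm on a compact response space, whose log-odds have interactions of order $k\ge2$ in $d$ covariates. If the log-partition function has any bounded interaction order, then the log-odds are uniformly approximated by combinations of products of functions of order $\lfloor k/2\rfloor$, with weights that do not grow with $d$. Consequently, consistent estimation under arbitrary covariate distributions is possible if and only if $n\gg d^{\lfloor k/2\rfloor-1}+\log d$. With an unrestricted partition function the threshold is $d^{k-1}$. The result is stable under small normalization errors.

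## 1 Introduction

Estimating the law of a response $Y$ given many covariates $X$ requires structure. A standard assumption is that the density is a product of functions of at most $d^\star$ variables each. For joint densities, this assumption has been studied by Bos and Schmidt-Hieber (2024), Vandermeulen et al. (2024) and Kwon et al. (2025).

Dai, Fan, Gu and Mukherjee (2025) treat conditional densities. Their estimator, CINDES, trains a classifier to separate real pairs from pairs with a uniform fake response, and reads $\log p(y|x)$ off the logit. If $p(y|x)$ is a product of $\beta$-smooth factors in at most $d^\star$ coordinates of $(x,y)$, it attains the regression rate $n^{-\beta/(2\beta+d^\star)}$ up to logarithms. The number $d$ of covariates is fixed and absorbed into the constants.

Factorization is a much stronger assumption for a conditional density than for a joint one. A joint density is normalized by one constant. A conditional density needs a separate constant for each $x$, and dividing by it usually destroys the product form. The assumption is therefore a form of *self-normalization*. Ma and Collins (2018) showed that the conditional version of binary noise-contrastive estimation (Gutmann and Hyvärinen, 2012) is consistent under self-normalization and can fail without it. They also noted that the constraints far outnumber the parameters. Andreas et al. (2015) bounded from above the likelihood lost by approximate self-normalization, and asked for lower bounds.

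These works leave a basic question open: *how rich is the class of factorizable conditional densities, and how many observations does it require as $d$ grows?*

### 1.1 Our contribution

We show that half of the interaction order is spent on normalization. To see why, suppose that along a ray
$$\log p(y|ux)=\log p(y|0)+u^jP_j(y)+\dots+u^kP_k(y),\qquad 2j>k .$$
The coefficient of $u^{2j}$ in $\int p(y|ux)\,dy=1$ is $\frac12\int P_j^2\,p(y|0)\,dy$, so $P_j=0$. This suggests that interactions of order above $k/2$ exist only to compensate products of lower ones. The difficulty is to prove this uniformly in $d$, when lower-order terms are present and the factors are not polynomials. Our results are as follows.

1. **Structure.** If the log-partition function is close to any function of bounded order, then log-odds of order $k$ are approximately generated by functions of order $\lfloor k/2\rfloor$ (Theorem 1).
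2. **Upper bound.** The classification-induced estimator, run over the normalized class, is consistent once $n\gg d^{\lfloor k/2\rfloor-1}+\log d$ (Theorem 2).
3. **Lower bound.** No estimator does better (Theorem 3). The proof embeds a bounded function of order $a$ in a smooth, exactly self-normalized model of order $2a$.
4. **Consequences.** For the factorizable densities of Dai et al., under a dimension-free smoothness bound, $n\gg\log d$ suffices if and only if $d^\star\le4$. No sparsity is assumed. We also obtain a dimension-free lower bound on the accuracy lost by self-normalization.

**Organization.** Section 2 describes the model and the estimator. Section 3 states the theorems and Section 4 applies them. The proofs are in the appendices.

**Notation.** We write $[d]=\{1,\dots,d\}$, $x_J=(x_e)_{e\in J}$ and $w^J=\prod_{e\in J}w_e$. The total variation norm of a signed measure is $\|\nu\|$, and $\operatorname{aco}$ denotes the absolutely convex hull. Positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on the parameters $(k,\ell,\beta,L,d_y)$ introduced below, and never on $d$ or $n$.

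## 2 Normalized Interaction Models

### 2.1 Setup

Let $\mathcal X=[-1,1]^d$ with $d\ge2$, and let $\mathcal Y=[0,1]^{d_y}$. We observe $n$ i.i.d. pairs with $X_i\sim\mu$ and $Y_i|X_i\sim p(\cdot|X_i)$. The loss, and the minimax risk of a class $\mathcal P$, are
$$\mathsf R(p,\hat p)=\iint|\hat p(y|x)-p(y|x)|\,dy\,\mu(dx),\qquad \mathfrak M_n(\mathcal P)=\inf_{\hat p}\sup_{\mu}\sup_{p\in\mathcal P}\mathbb E\,\mathsf R(p,\hat p).$$
Classes $\mathcal P_d$ have *threshold* $N(d)$ if, along every sequence of pairs $(n,d)$, we have $\mathfrak M_n(\mathcal P_d)\to0$ exactly when $n/N(d)\to\infty$.

A positive conditional density can be written as $p(y|x)=\exp\{F_p(x,y)-Z_p(x)\}$, with log-odds and log-partition function
$$F_p(x,y)=\log\frac{p(y|x)}{p(0|x)},\qquad Z_p(x)=\log\int e^{F_p(x,y)}dy .$$

### 2.2 Background

**Definition 1 (Interaction order).** A function on a product set has *order at most $k$* if it is a sum of functions of at most $k$ coordinates each.

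**Definition 2 (Hölder norm).** Write $\beta=\beta_0+\beta_1$, with $\beta_0$ a nonnegative integer and $0<\beta_1\le1$. Consider the derivatives $\partial_{v_1}\cdots\partial_{v_i}f$ with $0\le i\le\beta_0$ and all $\|v_j\|_\infty\le1$. Then $\|f\|_\beta$ is the least $L$ such that all of them are bounded by $L$, and those of order $\beta_0$ are $\beta_1$-Hölder with constant $L$ for $\|\cdot\|_\infty$.

We use the Boolean Bohnenblust–Hille inequality (Blei, 2001; Defant et al., 2019). For every multilinear polynomial $P(w)=\sum_{|J|\le k}P_Jw^J$,
$$\Big(\sum_J|P_J|^q\Big)^{1/q}\le C_k\max_{w\in\{\pm1\}^d}|P(w)|,\qquad q=\frac{2k}{k+1}. \tag{1}$$
Eskenazis and Ivanisvili (2022) used (1) to learn bounded low-degree functions from $O(\log d)$ examples under the uniform design. We borrow their thresholding of coefficients. For arbitrary designs, the complexity of bounded functions of order $a$ is
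$$N_a(d)=d^{a-1}+\log d .$$
This auxiliary fact (Lemmas 2 and 3) follows from (1) and a random construction of Kahane–Salem–Zygmund type. We claim no novelty for it.

### 2.3 Our method

We keep the loss of Dai et al. and minimize it over a class $\mathcal P$ of normalized densities. Draw independent uniform fake responses $\tilde Y_i$ on $\mathcal Y$, and set
$$\hat p\in\arg\min_{p'\in\mathcal P}\ \frac1n\sum_{i=1}^n\Big[\log\Big(1+\frac1{p'(Y_i|X_i)}\Big)+\log\big(1+p'(\tilde Y_i|X_i)\big)\Big]. \tag{2}$$
The classes below are compact in the uniform norm, so a measurable minimizer exists. Since $\hat p$ is bounded, rejection sampling from uniform proposals draws from it exactly. The upper bounds therefore also hold for implicit estimation.

## 3 Theory

Fix $\beta,L>0$, integers $1\le k\le\ell$, and a slack $\tau\in[0,1]$.

**Condition 1 (Regularity).** As a function of $(x,y)$, $\|\log p\|_\beta\le L$.

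**Condition 2 (Interactions).** For every $y$, $F_p(\cdot,y)$ has order at most $k$. The uniform distance from $Z_p$ to the functions of order at most $\ell$ is at most $\tau$.

Let $\mathcal P_d(k,\ell,\tau)$ be the class of conditional densities satisfying both conditions. Exact self-normalization is the case $\ell=k$, $\tau=0$. We write $\mathcal P_d(k,\infty)$ when $Z_p$ is unrestricted. Throughout,
$$r=\max\{1,\lfloor k/2\rfloor\},\qquad \gamma=\min\{\beta,1\}.$$

**Remark 1.** Condition 1 is a dimension-free form of the boundedness and smoothness assumptions of Dai et al. Bounding each factor separately does not suffice when $d$ grows, because all factors could be the same function of $y$. Some tail restriction is also needed. If $s$ has order $k$, the Gaussian model $\mathcal N(s(x),1)$ has a log-partition function of order $2k$, and no halving occurs.

**Theorem 1 (Halving).** *For every $\varepsilon\in(0,\frac12)$ there are $A\ge2$ and a grid in $[-1,1]$ with at most $A$ points, both independent of $d$, with the following property. If $\tau\le1/A$, $p\in\mathcal P_d(k,\ell,\tau)$ and $y\in\mathcal Y$, then*
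$$\sup_{x\in\mathcal X}\Big|F_p(x,y)-\sum_i\lambda_i\prod_{j\le A}s_{ij}(x)\Big|\le\varepsilon,\qquad \sum_i|\lambda_i|\le A,$$
*for some functions $s_{ij}$ of order at most $r$. They are bounded by one and depend only on the rounding of $x$ to the grid. If $\ell\le2r+1$, one can take $A\le\varepsilon^{-C}$.*

The order $r$ does not depend on $\ell$. Allowing a normalizer of much higher, but bounded, order does not restore the lost interactions.

**Theorem 2 (Upper bound).** *There is a function $\psi$, independent of $(n,d,\tau)$, with $\psi(u)\to0$ as $u\to0$, such that the estimator (2) over $\mathcal P=\mathcal P_d(k,\ell,\tau)$ satisfies*
$$\sup_\mu\sup_{p\in\mathcal P}\mathbb E\,\mathsf R(p,\hat p)\le\psi\Big(\frac{N_r(d)}n+\tau\Big).$$
*If $\ell\le2r+1$, one can take $\psi(u)=Cu^{1/C}$. Over $\mathcal P_d(k,\infty)$, the risk of (2) is at most $C(N_k(d)/n)^{1/C}$.*

For the converse we need self-normalized models with genuine interactions of order $r$. Wald's identity $\mathbb E\exp\{sW_T-s^2T/2\}=1$, for a Brownian motion $W$ and a bounded stopping time $T$, has the right form. The next result realizes it smoothly on $[0,1]$.

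**Proposition 1.** *For every integer $M\ge2$ there are $b,t\in C^{M-1}[0,1]$, with $b\not\equiv0$, such that*
$$\int_0^1\exp\{s\,b(y)-s^2t(y)/2\}\,dy=1\qquad\text{for all }s\in\mathbb R .$$

**Theorem 3 (Lower bound).** *For all $n\ge1$ and $d\ge2$,*
$$\mathfrak M_n(\mathcal P_d(k,k,0))\ge c\min\Big\{1,\sqrt{N_r(d)/n}\Big\},\qquad \mathfrak M_n(\mathcal P_d(k,\infty))\ge c\min\Big\{1,\sqrt{N_k(d)/n}\Big\}.$$
*Both bounds already hold for densities that depend on $y$ only through $y_1$.*

Together, Theorems 2 and 3 show that **the threshold of $\mathcal P_d(k,\ell,0)$ is $N_r(d)$ for every finite $\ell\ge k$, while that of $\mathcal P_d(k,\infty)$ is $N_k(d)$.**

**Remark 2.** The thresholds are exact, with no logarithmic gap. We do not determine the sharp rate of decay above the threshold. For $\ell>2r+1$, the function $\psi$ comes from a compactness argument and is not explicit. We make no claim that (2) can be computed efficiently.

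## 4 Examples and Sample Sizes

### 4.1 Low-dimensional factorizable structure

For $d^\star\ge2$, let $\mathcal P^{\mathsf f}_d(d^\star)$ consist of the conditional densities that satisfy Condition 1 and are products of functions of at most $d^\star$ coordinates of $(x,y)$.

**Corollary 1.** *The threshold of $\mathcal P^{\mathsf f}_d(d^\star)$ is $\log d$ for $d^\star\le4$, and $d^{\lfloor(d^\star-3)/2\rfloor}$ for $d^\star\ge5$.*

The table compares this with log-odds of the same order $k=d^\star-1$ and an unrestricted partition function.

| $d^\star$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $p$ equals a product | $\log d$ | $\log d$ | $\log d$ | $d$ | $d$ | $d^2$ | $d^2$ |
| unrestricted $Z_p$ | $\log d$ | $d$ | $d^2$ | $d^3$ | $d^4$ | $d^5$ | $d^6$ |

### 4.2 The price of self-normalization

The smaller sample size reflects a loss of expressive power, which persists when normalization is only approximate.

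**Corollary 2.** *Let $a\ge2$ and $k<2a$. There is $c>0$, depending also on $a$, such that for all large $d$ there are $p\in\mathcal P_d(a,\infty)$ and a design $\mu$ with $\mathsf R(p,p')\ge c$ for every $p'\in\mathcal P_d(k,\ell,c)$.*

For instance, some models with pairwise log-odds stay at a fixed distance from every nearly self-normalized model of order three that satisfies Condition 1. This is a lower bound of the kind sought by Andreas et al. (2015). Our slack is uniform in $x$, whereas theirs is in mean square.

## Appendix A: Proofs for the Upper Bounds

### A.1 A more general result

Let $\mathbb A\subset[-1,1]$ be an equispaced grid of $m$ points containing $0$ and $\pm1$, and let $\Omega=\mathbb A^d$. Constants do not depend on $m$. Every $f:\Omega\to\mathbb R$ has the expansion
$$f=\sum_{J\subseteq[d]}f_J,\qquad f_J(x)=f_J(x_J)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}f(x_I,0).$$
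It has order at most $k$ exactly when $f_J=0$ for all $|J|>k$. Put $f^{[j]}=\sum_{|J|=j}f_J$. For $\omega\in\{0,1\}^d$, the coordinatewise product $\omega x$ satisfies $f(\omega x)=\sum_Jf_J(x)\omega^J$.

**Lemma 1.** *Let $f$ have order at most $k$.*

*(a) Let $B_1,\dots,B_a\subseteq[d]$ be disjoint, let $w\in\{\pm1\}^d$, and let $\mathcal J$ consist of the sets $J\subseteq\bigcup_tB_t$ with prescribed sizes $|J\cap B_t|=n_t$. There is a signed measure $\lambda$, independent of $f$ and $x$, with $\|\lambda\|\le C$ and*
$$\sum_{J\in\mathcal J}w^Jf_J(x)=\int f(\omega x)\,\lambda(d\omega).$$

*(b) If $\|f\|_\infty\le1$, then for every $x$,*
$$\sum_J|f_J(x)|^q\le C,\qquad \sum_I\Big|\sum_{J\supseteq I}f_J(x)\Big|^q\le C,\qquad \sum_J\sum_{\alpha\in\mathbb A^J}|f_J(\alpha)|^q\le Cm^k .$$

*Proof.* (a) We may assume $n_t\ge1$ and $\sum n_t\le k$. Splitting each $B_t$ by the sign of $w$ reduces the claim to $w\equiv1$. Draw independent $\omega_e\sim\mathrm{Bernoulli}(u_t)$ for $e\in B_t$, and set the other $\omega_e$ to zero. Then $\mathbb Ef(\omega x)$ is a polynomial in $u$ of degree at most $k$, and the sum is its coefficient of $\prod u_t^{n_t}$. Interpolation on a fixed grid expresses this coefficient as a bounded combination of values.

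(b) The multilinear polynomial $P(\omega)=\sum f_J(x)\omega^J$ is bounded by one on $[0,1]^d$. Restricting it to lines through the center shows that $|P|\le C$ on $[-2,2]^d$. Apply (1) to $P$ and to $P(\mathbf 1+\cdot)$. Averaging the first bound over $x\in\Omega$ gives the third. ∎

Write $\Psi(h)=\log\int_{\mathcal Y}e^h$. Let $\mathcal F$ be the class of functions $F:\Omega\times\mathcal Y\to\mathbb R$ such that:

- each $F(\cdot,y)$ has order at most $k$;
- $F(x,0)=0$ and $|F(x,y)-F(x,y')|\le L\|y-y'\|_\infty^\gamma$;
- $x\mapsto\Psi(F(x,\cdot))$ is uniformly within $\tau$ of a function of order at most $\ell$.

This class contains the restriction of $F_p$ for every $p\in\mathcal P_d(k,\ell,\tau)$. It is closed under freezing coordinates of $x$. Let $\mathcal V_j$ be the set of functions of order at most $j$ in $\operatorname{aco}\{F(\cdot,y):F\in\mathcal F,\ y\in\mathcal Y\}$. Lemma 1(a) gives the following rule.

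> **(★)** Form a sum as in Lemma 1(a) from $F(\cdot,y)$, and then freeze some coordinates. If the result has order less than $j$, it belongs to $C\mathcal V_{j-1}$.

Let $\mathcal T_{j,Q}$ be the set of products of at most $Q$ functions, each of which lies in $\mathcal V_{j-1}$ or is an indicator $1\{x_e=\alpha\}$. For a signed measure $\nu$ on $\Omega$, put $\|\nu\|_{j,Q}=\sup_{h\in\mathcal T_{j,Q}}|\int h\,d\nu|$.

**Proposition 2.** *Let $k/2<j\le k$, $D\ge2$ and $Q=jD>\ell$. Let $\delta\in(0,1]$, and suppose $\tau\le\delta$, $\|\nu\|\le1$ and $\|\nu\|_{j,Q}\le\delta$. For $F\in\mathcal F$, put*
$$\varphi(y)=\int F^{[j]}(x,y)\,\nu(dx),$$
*and let $\kappa_N$ denote the joint cumulant of $N$ functions under the density proportional to $e^{F(0,y)}$. Then*
$$|\kappa_D(\varphi,\dots,\varphi)|\le Cm^C\delta^{1/C},$$
*where $C$ may also depend on $D$.*

The proof is in Section A.4.

### A.2 Proof of Theorem 1

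Fix $m$, $\varepsilon\in(0,\frac12)$ and $r<j\le k$.

**Step 1. From cumulants to the uniform norm.** We claim that there are $Q$ and $\delta$, independent of $d$, such that
$$\tau\le\delta,\quad\|\nu\|\le1,\quad\|\nu\|_{j,Q}\le\delta\quad\Longrightarrow\quad\|\varphi\|_\infty\le\varepsilon. \tag{3}$$
By Lemma 1(a), both $\varphi$ and $F(0,\cdot)$ vanish at $y=0$ and are $\gamma$-Hölder with constant $C$.

Suppose first that $\ell\le2r+1$, so that $D=2$ is allowed. The function $\varphi$ differs from its mean by at least $\|\varphi\|_\infty/4$ on a cube of side $c\|\varphi\|_\infty^{1/\gamma}$. Hence $\|\varphi\|_\infty^{2+d_y/\gamma}\le C\kappa_2(\varphi,\varphi)$. Proposition 2 gives (3) with $Q=2j$ and $\delta=(\varepsilon/m)^C$.

In general we use the bounded case of the theorem of Marcinkiewicz (1939). By Arzelà–Ascoli, the pairs of $\gamma$-Hölder functions with constant $C$ that vanish at $0$ form a compact set. Each cumulant is continuous on it. If all cumulants of order $D>\ell$ vanish at such a pair, the cumulant generating function of $\varphi$ is a polynomial near zero, and hence on $\mathbb R$ by analyticity. It grows at most linearly, so $\varphi$ has variance zero and $\varphi\equiv0$. By compactness, there are $D_0$ and $\varepsilon_0>0$ such that $\|\varphi\|_\infty\ge\varepsilon$ implies $\max_{\ell<D\le D_0}|\kappa_D(\varphi,\dots,\varphi)|>\varepsilon_0$. Proposition 2 now gives (3) with $Q=jD_0$ and $\delta$ small.

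**Step 2. Duality.** Let $\tau\le\delta$. Since always $\|\varphi\|_\infty\le C$, (3) gives
$$\|\varphi\|_\infty\le\varepsilon+(C/\delta)\|\nu\|_{j,Q}\qquad\text{whenever }\|\nu\|\le1 .$$
The uniform distance from $f$ to a convex set $\mathcal K\subset\mathbb R^\Omega$ equals $\sup_{\|\nu\|\le1}\{\int f\,d\nu-\sup_{h\in\mathcal K}\int h\,d\nu\}$. Thus every $F^{[j]}(\cdot,y)$ is within $\varepsilon$ of $(C/\delta)\operatorname{aco}\mathcal T_{j,Q}$. By convexity, so is $v^{[j]}$ for every $v\in\mathcal V_j$. Also $v-v^{[j]}\in C\mathcal V_{j-1}$ by Lemma 1(a). Hence $v$ itself is within $\varepsilon$ of $(C/\delta)\operatorname{aco}\mathcal T_{j,Q}$.

**Step 3. Induction.** We show that, for $j=r,\dots,k$, every member of $\mathcal V_j$ has an approximation on $\Omega$ as in the theorem, with some $A=A_j(\varepsilon,m)$. For $j=r$ this is immediate, because members of $\mathcal V_r$ are bounded by $L$.

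For $j>r$, apply Step 2. Replace each factor from $\mathcal V_{j-1}$ by its approximation to accuracy $\varepsilon\delta/C_Q$, and multiply out. Indicators already have order $1\le r$. The total error is at most $3\varepsilon$, the total weight is at most $(C/\delta)A_{j-1}^Q$, and each product has at most $QA_{j-1}$ factors. Rescaling $\varepsilon$ completes the induction. When $\ell\le2r+1$, all these quantities are polynomial in $m/\varepsilon$.

Finally, rounding $x$ to the grid changes $F_p$ by at most $Cm^{-\gamma}$. Take $m$ of order $\varepsilon^{-1/\gamma}$. ∎

### A.3 Proof of Theorem 2

With independent signs $\sigma_i$, let $\mathfrak R_n(\mathcal H)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{h\in\mathcal H}|n^{-1}\sum_i\sigma_ih(z_i)|$. This quantity is subadditive and is unchanged by taking the closed absolutely convex hull. The contraction inequality (Ledoux and Talagrand, 1991) states that
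$$\mathfrak R_n(\phi\circ\mathcal H)\le2\operatorname{Lip}(\phi)\,\mathfrak R_n(\mathcal H)+|\phi(0)|/\sqrt n .$$

**Lemma 2.** *The functions on $\Omega$ of order at most $a$ that are bounded by one have $\mathfrak R_n\le C_am^{2a}\sqrt{N_a(d)/n}$.*

*Proof.* Write $f=\sum_{J,\alpha}f_J(\alpha)1\{x_J=\alpha\}$. There are at most $(dm+1)^a$ indicators. By Lemma 1(b), the coefficients have $\ell^{2a/(a+1)}$ norm at most $C_am^a$. For $a\ge2$, Khintchine's inequality bounds the expected $\ell^{2a/(a-1)}$ norm of the Rademacher averages of the indicators by $C_a(dm)^{(a-1)/2}/\sqrt n$. For $a=1$, their expected maximum is at most $C\sqrt{\log(dm)/n}$. Apply Hölder's inequality. ∎

For classes bounded by one, the identity $4hh'=(h+h')^2-(h-h')^2$ and contraction give $\mathfrak R_n(\mathcal H\mathcal H')\le4\mathfrak R_n(\mathcal H)+4\mathfrak R_n(\mathcal H')$. Applied along a binary tree, this shows that products of $A$ factors cost a factor at most $(2A)^3$.

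By Theorem 1 and Lemma 2, if $\tau\le1/A$, the functions $F_p(\cdot,y)$ therefore have complexity at most $\varepsilon+A^C\sqrt{N_r(d)/n}$. Exponentiating, averaging over $y$ and taking logarithms gives the same bound for the $Z_p$, up to a constant. Thus
$$\mathfrak R_n\{x\mapsto\log p(y|x):p\in\mathcal P,\ y\in\mathcal Y\}\le C\Big(\varepsilon+A^C\sqrt{N_r(d)/n}\Big). \tag{4}$$
Partition $\mathcal Y$ into cubes of side $h$ and split the sample accordingly. Passing to a subsample does not increase the expected supremum of a Rademacher sum. So the class $\log\mathcal P$ of functions of $(x,y)$ satisfies
$$\mathfrak R_n(\log\mathcal P)\le Lh^\gamma+Ch^{-d_y}\Big(\varepsilon+A^C\sqrt{N_r(d)/n}\Big). \tag{5}$$

In terms of $f=\log p'$, the expectation of the loss in (2) is
$$\iint\{p\log(1+e^{-f})+\log(1+e^f)\}\,dy\,\mu(dx).$$
The integrand is minimized at $f=\log p$, and its second derivative is at least $c$ on $[-L,L]$. Both terms of the empirical loss are $1$-Lipschitz in $f$. Symmetrization and contraction therefore give $\mathbb E\,\mathsf R(p,\hat p)^2\le C\{\mathfrak R_n(\log\mathcal P)+n^{-1/2}\}$.

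Choose first $h$ and then $\varepsilon$ in (5). The risk is then as small as desired once $N_r(d)/n+\tau$ is small enough. If $A\le\varepsilon^{-C}$, take $h$ and $\varepsilon$ to be suitable small powers of $N_r(d)/n+\tau$. For $\mathcal P_d(k,\infty)$, rounding and Lemma 2 with $a=k$ give (4) directly, with $N_k$ in place of $N_r$ and $A=\varepsilon^{-C}$. ∎

### A.4 Proof of Proposition 2

Constants here may depend on $D$. For $|J|=j$ put $\varphi_J(y)=\int F_J(x,y)\,\nu(dx)$, and set $\varphi_J=0$ otherwise.

**Step 1. Pinned sums are small.** For $\emptyset\ne I\subseteq B\subseteq[d]$,
$$\Big\|\sum_{I\subseteq J\subseteq B}\varphi_J\Big\|_\infty\le Cm^k\delta. \tag{6}$$
Indeed, we may assume $|I|\le j$. The corresponding sum of the $F_J(x,y)$ equals $\sum_{\alpha\in\mathbb A^I}1\{x_I=\alpha\}v_\alpha(x)$, where $v_\alpha\in C\mathcal V_{j-1}$ by (★).

**Step 2. Removing heavy coordinates.** Let $\eta>0$ be small. Call $(J,\alpha)$ heavy if $J\neq\emptyset$ and $\sup_y|F_J(\alpha,y)|>\eta$. By Hölder continuity, a heavy pair has $\int|F_J(\alpha,y)|^qdy\ge c\eta^{q+d_y/\gamma}$. By Lemma 1(b), the heavy sets $J$ involve at most $Cm^k\eta^{-C}$ coordinates in total.

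Let $B_0$ be the set of remaining coordinates, and put $\varphi^\circ=\sum_{J\subseteq B_0}\varphi_J$. Removing the heavy coordinates one at a time and using (6) gives
$$\|\varphi-\varphi^\circ\|_\infty\le Cm^{2k}\eta^{-C}\delta. \tag{7}$$
Since $1-q/2=1/(k+1)$, Lemma 1(b) also gives, for all $x$ and $y$,
$$\Big(\sum_{\emptyset\ne J\subseteq B_0}F_J(x,y)^2\Big)^{1/2}\le\zeta:=C\eta^{1/(k+1)}. \tag{8}$$

**Step 3. Making $D$ disjoint copies.** Split $[Q]$ into *groups* $E_1,\dots,E_D$ of size $j$. Give the elements of $B_0$ independent uniform labels in $[Q]$, producing cells $B_1,\dots,B_Q$. Let $\varphi_i$ be the sum of $\varphi_J$ over the sets $J$ with one element in each cell $B_t$, $t\in E_i$. Its mean is $j!Q^{-j}\varphi^\circ$.

The indicator that $J$ is counted is a fixed symmetric function of the labels on $J$. Its Hoeffding decomposition has orthogonal components indexed by $I\subseteq J$. Each has $L^2$ norm at most one and is the same for all $J\supseteq I$. Therefore
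$$\operatorname{Var}\varphi_i(y)\le\sum_{I\ne\emptyset}\Big(\sum_{I\subseteq J\subseteq B_0}\varphi_J(y)\Big)^2\le C(m^k\delta)^{2-q}.$$
For the last inequality, use (6) and the fact that the inner sums have $\ell^q$ norm at most $C$. That fact follows from Lemma 1(b), applied to $F^{[j]}((x_{B_0},0),y)$, and Minkowski's inequality. Fix a labeling with
$$\max_i\|\varphi_i-j!Q^{-j}\varphi^\circ\|_{L^2(\mathcal Y)}\le C(m^k\delta)^{1/(k+1)}. \tag{9}$$

**Step 4. The normalization identity.** For $\mathbf u=(u_1,\dots,u_D)\in\Omega^D$, let $x=x(\mathbf u)$ agree with $u_i$ on the cells of group $i$ and vanish off $B_0$. Put $W(\omega)=\Psi(F(\omega x,\cdot))$.

For a function $V$ on $\{0,1\}^d$, viewed as a multilinear polynomial, let $\Lambda V$ be the sum of its coefficients of $\omega_{e_1}\cdots\omega_{e_Q}$ over $\mathbf e\in B_1\times\dots\times B_Q$. We claim that
$$|\Lambda W|\le C\sqrt\delta. \tag{10}$$

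To see this, substitute one variable for all $\omega_e$ in each cell, and zero elsewhere. Then $\Lambda V$ is the mixed derivative at the origin. Markov's inequality for polynomials on $[0,1]$ gives $|\Lambda V|\le(2\deg^2V)^Q\|V\|_\infty$.

By assumption, $W$ is within $\delta$ of a polynomial $g$ of degree at most $\ell<Q$, and $\Lambda g=0$. Approximating $\exp$ and $\log$ on compact intervals by polynomials of degree $CN$ gives polynomials $W_N$ of degree at most $CN^2$ with $\|W-W_N\|_\infty\le Ce^{-N}$. Hence
$$|\Lambda W|\le|\Lambda(W_N-g)|+\sum_{N'\ge N}|\Lambda(W_{N'+1}-W_{N'})|\le CN^{4Q}(\delta+e^{-N}).$$
Taking $N=\lceil\log(e/\delta)\rceil$ proves (10).

We now expand $\Lambda W$. For nonempty $K\subseteq[Q]$, put $a_K(\mathbf e,y)=F_{\{e_t:t\in K\}}(x,y)$. Then $|a_K|\le\eta$, and $a_K=0$ if $|K|>k$. The coefficient of $W$ indexed by $\mathbf e$ is
$$\sum_{S\subseteq[Q]}(-1)^{Q-|S|}\,\Psi\Big(F(0,\cdot)+\sum_{\emptyset\ne K\subseteq S}a_K(\mathbf e,\cdot)\Big).$$
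For $\|h\|_\infty<\frac12$ we have $\Psi(F(0,\cdot)+h)=\Psi(F(0,\cdot))+\sum_{N\ge1}\kappa_N(h,\dots,h)/N!$. The moment–cumulant formula gives $\kappa_N(h_1,\dots,h_N)=\int\prod_bh_b(y_b)\,\pi_N(d\mathbf y)$ for a signed measure $\pi_N$. Its norm is at most the number of ordered partitions of $[N]$, so $\|\pi_N\|\le2^NN!$. For small $\eta$, inclusion–exclusion yields
$$\Lambda W=\sum_{N\ge1}\frac1{N!}\sum_{K_1\cup\dots\cup K_N=[Q]}\int\Sigma_{\mathbf K}\,d\pi_N,\qquad \Sigma_{\mathbf K}=\sum_{\mathbf e}\prod_{b=1}^Na_{K_b}(\mathbf e,y_b), \tag{11}$$
where $1\le|K_b|\le k$.

**Step 5. Only one cover contributes.** We integrate (11) against $\nu^{\otimes D}(d\mathbf u)$. All bounds below are uniform in $\mathbf y$.

For an array $G(\mathbf e)$, define $\|G\|_\vee=\max_{w\in\{\pm1\}^d}|\sum_{\mathbf e}G(\mathbf e)\prod_tw_{e_t}|$. Fix a cover $\mathbf K$ and signs $w$. Independently for each $e\in B_t$, draw signs $(w^b_e)_{b:\,t\in K_b}$ uniformly subject to their product being $w_e$. The product over a nonempty proper subfamily has mean zero, so
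$$\sum_{\mathbf e}\prod_ba_{K_b}\prod_tw_{e_t}=\mathbb E\prod_b\Big(\sum_{\mathbf e_{K_b}}a_{K_b}\prod_{t\in K_b}w^b_{e_t}\Big). \tag{12}$$
Each inner sum has the form in Lemma 1(a). In particular, $\|\prod_ba_{K_b}\|_\vee\le C^N$.

We also have
$$\|a_KG\|_\vee\le\zeta\|G\|_\vee. \tag{13}$$
Indeed, first sum $G$ against the signs over the indices outside $K$. By Parseval's identity, the resulting array has $\ell^2$ norm at most $\|G\|_\vee$. Now apply Cauchy–Schwarz and (8).

Call a cover *minimal* if no member can be deleted. Minimal covers have at most $Q$ members, so their number is bounded. There are three cases.

*(i) Covers that are not minimal.* Apply (12) to a minimal subcover and (13) to each remaining factor. For $\zeta\le1$ this gives $|\Sigma_{\mathbf K}|\le C\zeta^{\max(1,N-Q)}$. There are at most $2^{QN}$ covers with $N$ members. For small $\eta$, their total contribution to (11) is at most $C\zeta$.

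*(ii) Minimal covers in which no member contains some group $E_i$.* Use (12) with $w\equiv1$, and fix every point of $\mathbf u$ except $u_i$. Each inner sum has order $|K_b\cap E_i|<j$ in $u_i$, so it belongs to $C\mathcal V_{j-1}$ by (★). Integrating over $u_i$ first gives $|\int\Sigma_{\mathbf K}\,d\nu^{\otimes D}|\le C\delta$.

*(iii) Minimal covers in which every group lies in some member.* No member contains two groups, because $2j>k$. By minimality, $N=D$, and after reordering $K_i\supseteq E_i$.

If $K_i=E_i$ for all $i$, the $D!$ orderings together contribute exactly $\kappa_D(\varphi_1,\dots,\varphi_D)$.

Otherwise $R=\bigcup_i(K_i\setminus E_i)$ is nonempty. For $t\in R$, introduce a variable $z_t=(e_t,\alpha_t)\in B_t\times\mathbb A$, and insert $1=\sum_{\alpha_t}1\{x_{e_t}=\alpha_t\}$. This gives
$$\int\Sigma_{\mathbf K}\,d\nu^{\otimes D}=\sum_z\prod_{i=1}^DT_i(z_{K_i\cap R}),\qquad T_i=\int v_{i,z}(u)\prod_{t\in E_i\cap R}1\{u_{e_t}=\alpha_t\}\,\nu(du).$$
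Here $v_{i,z}(u)$ is the sum of $F_{\{e_t:t\in K_i\}}(\cdot,y_i)$ over $(e_t)_{t\in E_i\setminus R}$. Coordinate $e_t$ is frozen at $\alpha_t$ for $t\in K_i\cap R$, and the other coordinates are read from $u$.

Every variable $z_t$ occurs in at least two of the $T_i$. Summing out the variables one at a time by Hölder's inequality bounds the sum by $\prod_i\|T_i\|_{\ell^2}$, as in Finner (1992).

For fixed $u$, the numbers $v_{i,z}(u)$ are the coefficients $f_J(\alpha)$ of a function $f$ of the coordinates in the cells $K_i\cap R$. This function is bounded by $C$, by Lemma 1(a). Lemma 1(b) and Minkowski's inequality give $\|T_i\|_{\ell^2}\le\|T_i\|_{\ell^q}\le Cm^k$.

Some group $E_i$ meets $R$. For this $i$, (★) gives $v_{i,z}\in C\mathcal V_{j-1}$, and so $\|T_i\|_{\ell^\infty}\le C\delta$. Interpolation yields $\|T_i\|_{\ell^2}\le Cm^k\delta^{1/(k+1)}$. The cover therefore contributes at most $Cm^{kD}\delta^{1/(k+1)}$.

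**Step 6. Conclusion.** By (10) and Step 5,
$$|\kappa_D(\varphi_1,\dots,\varphi_D)|\le C\big(\zeta+m^{kD}\delta^{1/(k+1)}\big).$$
The functions $\varphi_i$ and $\varphi$ are bounded by $C$. On bounded functions, $\kappa_D$ is multilinear and Lipschitz in $L^2(\mathcal Y)$. Thus (7) and (9) give
$$|\kappa_D(\varphi,\dots,\varphi)|\le Cm^C\big(\eta^{1/(k+1)}+\delta^{1/(k+1)}+\eta^{-C}\delta\big).$$
Take $\eta$ to be a small constant times a small power of $\delta$. ∎

## Appendix B: Proofs for the Lower Bounds

### B.1 Proof of Theorem 3

**Lemma 3.** *For $a\ge1$ there are $N\ge c_aN_a(d)$ points $x_i\in\{\pm1\}^d$ with the following property. For every $\sigma\in\{\pm1\}^N$, some polynomial $s_\sigma$ of order at most $a$ satisfies $s_\sigma(x_i)=\sigma_i$ for all $i$ and $\|s_\sigma\|_\beta\le C_a$. If $a=1$, each $s_\sigma$ is a coordinate.*

*Proof.* For $a=1$, take $N=\lfloor\log_2d\rfloor$ and let the coordinates list all sign patterns. This also covers $d<a$.

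Otherwise, let $h$ be the largest power of two with $ah\le d$. Use $a$ disjoint blocks $x^1,\dots,x^a$ of $h$ coordinates. Let $H_1,\dots,H_h$ be the rows of a Hadamard matrix. For $\mathbf i\in[h]^{a-1}$, draw independent uniform $w_{\mathbf i}\in\{\pm1\}^h$, and set
$$s_\sigma(x)=\sum_{\mathbf i}\sigma_{\mathbf i}\,\frac{\langle w_{\mathbf i},x^a\rangle}h\prod_{b<a}\frac{\langle H_{i_b},x^b\rangle}h .$$
At the point $(H_{i_1},\dots,H_{i_{a-1}},w_{\mathbf i})$, this equals $\sigma_{\mathbf i}$.

At a fixed vertex $x$, it is a Rademacher sum in the entries of $w$ with variance $1/h$. Hoeffding's inequality and a union bound give
$$\mathbb P(\|s_\sigma\|_\infty>2\sqrt a)\le2^{ah+1}e^{-2ah}<\tfrac12 .$$
So for some $w$, more than half of all $\sigma$ satisfy $\|s_\sigma\|_\infty\le2\sqrt a$. By the Sauer–Shelah lemma, these sign vectors shatter a set of at least $h^{a-1}/2$ points. Finally, $s_\sigma$ is linear in each block, so the derivatives in Definition 2 are sums of at most $a!$ of its values on the cube. ∎

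Apply Lemma 3 with $a=r$, and Proposition 1 with $M\ge\beta+2$. Let $\mu$ be uniform on the $N$ points, and put
$$p_\sigma(y|x)=\exp\{\eta\,s_\sigma(x)\,b(y_1)-\eta^2s_\sigma(x)^2\,t(y_1)/2\}.$$
This is a conditional density. Its logarithm has order $1$ in $x$ if $r=1$, and order at most $2r\le k$ otherwise. For small $\eta$, we have $\|\log p_\sigma\|_\beta\le C\eta\le L$. Hence $p_\sigma\in\mathcal P_d(k,k,0)$.

At each design point there are two possible response densities. They are at $L^1$ distance at least $c\eta$, and their Kullback–Leibler divergence is at most $C\eta^2$. Flipping one sign therefore gives a divergence of at most $Cn\eta^2/N$ between the laws of the sample. With $\eta=c\min\{1,\sqrt{N/n}\}$, Assouad's lemma gives a risk of at least $c\eta$.

For the second bound, repeat the argument with $a=k$ and $p_\sigma(y|x)\propto\exp\{\eta s_\sigma(x)y_1\}$. ∎

### B.2 Proofs of Corollaries 1 and 2

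In $\mathcal P^{\mathsf f}_d(d^\star)$, a factor that involves $y$ involves at most $d^\star-1$ covariates. Moreover, $Z_p(x)=-\log p(0|x)$ has order at most $d^\star$. So this class is contained in $\mathcal P_d(d^\star-1,d^\star,0)$. It also contains the self-normalized densities of Section B.1 with $k=d^\star-1$. Theorems 2 and 3 give Corollary 1.

For Corollary 2, take the points of Lemma 3, the uniform design on them, and $p_\sigma\propto\exp\{\eta s_\sigma(x)y_1\}$ with $\eta$ small and fixed. Put $m_p(x)=\int(y_1-\frac12)p(y|x)\,dy$. Then $m_{p_\sigma}(x_i)=c_0\sigma_i$ for some $c_0>0$.

By contraction and averaging, the functions $m_{p'}$ with $p'\in\mathcal P_d(k,\ell,1/A)$ satisfy the bound (4). Since $r<a$, we have $N/N_r(d)\to\infty$. Their complexity $\mathfrak R_N$ is therefore less than $c_0/2$ for a small fixed $\varepsilon$ and all large $d$. For some $\sigma$, every such $p'$ then satisfies $N^{-1}\sum_i\sigma_im_{p'}(x_i)<c_0/2$. This implies $\mathsf R(p_\sigma,p')\ge c_0$. ∎

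### B.3 Proof of Proposition 1

We use the method of mixtures for Brownian boundaries (Robbins and Siegmund, 1970; Lerche, 1986), with a mixing density designed to make the outcome smooth. Put $a=2M/(2M+1)$ and $\alpha=1/M$. Let
$$g(\theta)=\lambda|\theta|^{\alpha-1}\quad(|\theta|<1),\qquad g(\theta)=\lambda|\theta|^{a/2-1}e^{-|\theta|^a}\quad(|\theta|\ge1),$$
where $\lambda$ is chosen so that $\int g=\frac12$. For $T>0$ and integers $i\ge0$, define
$$G_i(B,T)=\int\theta^ie^{\theta B-\theta^2T/2}g(\theta)\,d\theta .$$
For $B\ne0$, the function $G_0(B,\cdot)$ decreases from $\infty$ to $0$. So $G_0=1$ defines an even function $T(B)$, smooth away from zero. For $B>0$ it increases from $0$ to $\infty$, with $T'=2G_1/G_2$. On this curve put $\rho(B)=G_1^2/G_2$.

**Step 1. The curve at infinity.** Let $z=B/\sqrt T$, and substitute $\theta=(z+w)/\sqrt T$. If $T\to\infty$ with $z\asymp\sqrt{\log T}$, then
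$$G_i\sim\lambda\sqrt{2\pi}\,T^{-(i+\alpha)/2}z^{i+\alpha-1}e^{z^2/2}.$$
Since $G_0$ increases in $B>0$, the curve satisfies, as $B\to\infty$,
$$z^2\sim\alpha\log T,\qquad T=B^{2+o(1)},\qquad G_i=B^{-i+o(1)}. \tag{14}$$

**Step 2. The identity.** Let $\mathsf n_v$ be the $\mathcal N(0,v)$ density, and put $h(B,T)=\mathsf n_{1+T}(B-s)$ and $U=1-G_0$. Then $h_T=\frac12h_{BB}$ and $U_T=-\frac12U_{BB}$, so
$$(Uh)_T=\tfrac12(Uh_B-U_Bh)_B .$$
Let $I(T)=\int\max\{U,0\}\,h\,dB$. If $B>0$ is the point of the curve at height $T$, then
$$I'(T)=\tfrac12G_1(B,T)\{h(B,T)+h(-B,T)\}.$$
We have $I(0+)=0$, because the range of integration shrinks to a point. We have $I(\infty)=1$, because $G_0(z\sqrt T,T)\to0$ for each fixed $z$. Integrating along the curve gives
$$\int_{\mathbb R}\rho(B)\,\mathsf n_{1+T(B)}(B-s)\,dB=1\qquad\text{for all }s.$$
In particular, $\varpi(B)=\rho(B)\,\mathsf n_{1+T(B)}(B)$ is a probability density. Define
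$$y=\int_{-\infty}^B\varpi,\qquad b=\frac B{1+T(B)},\qquad t=\frac1{1+T(B)} .$$
The identity of the proposition follows by changing variables. It remains to prove smoothness in $y$.

**Step 3. Smoothness at $y=0$ and $y=1$.** By symmetry, consider $B\to\infty$. Along the curve, $G_i'=G_{i+1}-G_{i+2}G_1/G_2$. By (14), differentiating a monomial in $B$, $(1+T)^{-1}$ and the $G_i^{\pm1}$ gives a sum of such monomials, each smaller by a factor $B^{-1+o(1)}$.

The ratio $\varpi'/\varpi$ is a sum of such monomials of size $B^{-1+o(1)}$, and $\varpi=B^{-1-\alpha+o(1)}$. Since $d/dy=\varpi^{-1}d/dB$, the $i$th derivatives of $b$ and $t$ in $y$ are $O(B^{-1+i\alpha+o(1)})$. They tend to zero for $i\le M-1$.

**Step 4. Smoothness at $B=0$.** For small $u>0$ and bounded $\xi$, substitute
$$B=(2-a)u,\qquad T=u^{2M+2}\{2(1-a)+u^{2M}\xi\},\qquad \theta=u^{-2M-1}v .$$
Then
$$\theta B-\theta^2T/2-|\theta|^a=u^{-2M}\Phi(v)-\xi v^2/2,\qquad \Phi(v)=(2-a)v-(1-a)v^2-|v|^a .$$
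By the weighted AM–GM inequality, $\Phi\le0$, with equality only at $0$ and $1$. Also $\Phi''(1)=-(1-a)(2-a)<0$. Split $G_i$ using a smooth cutoff $\chi(v)$ that equals one near $v=1$ and has small support.

*The part weighted by $\chi$.* After multiplication by $u^{i(2M+1)}$, it equals
$$\lambda u^{-M}\int\chi(v)\,v^{i+a/2-1}e^{-\xi v^2/2}e^{\Phi(v)/u^{2M}}dv .$$
The Morse substitution $\Phi(v)=-(u^Mw)^2/2$ shows that this is a smooth function of $(u^M,\xi)$. Its value at $u=0$ is $A_0e^{-\xi/2}$, with the same $A_0>0$ for every $i$.

*The part weighted by $1-\chi$.* On its support, $\Phi(v)\le-c(|v|^a+v^2)$, so the exponent above is at most $-c|\theta|^a$. In the variable $\theta$, we may therefore differentiate in $(u,\xi)$ under the integral any number of times, up to $u=0$. For $i=0$, the Taylor polynomial in $u$ of degree $M-1$ is
$$E(u)=\sum_{j<M}\frac{((2-a)u)^j}{j!}\int\theta^jg(\theta)\,d\theta .$$
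It is even, and $E(0)=\frac12$.

Combining the two parts, there are smooth functions $S_i(u,\xi)$ with
$$G_0=A_0e^{-\xi/2}+E(u)+u^MS_0,\qquad u^{i(2M+1)}G_i=A_0e^{-\xi/2}+u^MS_i\quad(i=1,2).$$
By the implicit function theorem, $G_0=1$ has a solution $\xi(u)$ that is smooth up to $u=0$. By uniqueness, it describes our curve. Thus $T$ and $\rho$ are smooth in $u\ge0$, with
$$T=O(u^{2M+2}),\qquad \rho=1-E(u)+O(u^M).$$
Their even extensions are $C^{M-1}$ at $B=0$, and $\rho(0)=\frac12$. Hence $\varpi$ is positive and $C^{M-1}$ on $\mathbb R$. Together with Step 3, this gives $b,t\in C^{M-1}[0,1]$. ∎
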